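# On the number of unconstrained minimizations for convex submodular functions with separable kinks

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and notations

Tardella [15] showed that a differentiable convex submodular function can be minimized on a rectangle of $\mathbf R^n$ by means of at most $n^2$ unconstrained minimizations. A bound on a variable may be regarded as an infinitely steep kink in the objective. Finite kinks arise from $\ell_1$ penalties, soft bounds, friction and tiered prices, and they preserve both convexity and submodularity. We therefore consider the problem

$$\min\ f(x)+\sum_{i=1}^n\varphi_i(x_i),\tag{1}$$

where $f$ is convex, submodular and differentiable, and each $\varphi_i$ is convex and piecewise linear or piecewise quadratic. We ask how many smooth unconstrained minimizations are needed to solve (1) exactly. In particular, how does this number depend on the number of kinks, and must it be quadratic in $n$?

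For one-sided bounds a linear number of subproblems is enough, by the method of Chandrasekaran [3] and its nonlinear version due to Tamir [14] (see also [4]). Two-sided bounds have been handled by nesting two such loops, which gives a quadratic count [1,11,15]. Nested loops are also used in the recent algorithm of [6] for stopping games, and in the Newton method of [2] for M-matrices with a separable nonlinearity. For quadratic $f$, parametric pivoting gives better bounds on rectangles [12], but it uses the linearity of the gradient to locate the next pivot. For general $f$ we know of no published subquadratic bound for (1), even when $\varphi_i(t)=|t|$.

We assume that $f$ is continuously differentiable, submodular, strictly convex and of superlinear growth, and that the graph of each $\partial\varphi_i$ has at most $k\ge2$ edges. We prove that (1) can then be solved with

$$O\big(n^{3/2}\log (2n)\,\log k\big)$$

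subproblems of the form (2) below. This bound counts subproblems only: the algorithm chooses them by a computation that is exponential in $n$. A simpler version, with negligible overhead, uses $O(n^2\log k)$ subproblems. We also prove that, for $k\ge5$, every deterministic algorithm needs $\Omega(n\log k)$ subproblems. Thus the dependence on $k$ is determined, while the exponent of $n$ lies between $1$ and $3/2$.

Section 2 contains a comparison lemma. In section 3 we describe the two algorithms in the wider setting of variational inequalities. In section 4 we apply them to (1) and prove the lower bound.

We borrow several general devices:

- discarding half of the candidates at a time, as in Megiddo [8];
- predicting from the set of all hypotheses that fit the data, as in Fredman [5] and Littlestone [7];
- Rivest's greedy construction of a consistent list [13];
- the resisting oracle of Nemirovsky and Yudin [10].

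The main new point is that the results of different subproblems can be combined, through the lattice structure, into a certificate on the position of the solution.

We write $x\vee y$ and $x\wedge y$ for the componentwise maximum and minimum. Inequalities between vectors are componentwise. A function $f$ is *submodular* if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$ for all $x,y$, and has *superlinear growth* if $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$.

A subset of $\mathbf R^2$ is *monotone* if any two of its points $(t,y)$, $(t',y')$ with $t>t'$ satisfy $y\ge y'$. Thus a monotone line is vertical or has nonnegative slope. Each $\varphi_i:\mathbf R\to\mathbf R\cup\{+\infty\}$ is closed, proper and convex, and the graph $\Gamma_i$ of $\partial\varphi_i$ is a monotone polygonal line with at most $k$ closed *edges*. The common point of two consecutive edges is a *corner*. For example, $k=3$ both for $|t|$ and for the indicator function of a bounded interval.

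A *subproblem* is a problem of the form

$$\min\Big\{f(x)+\sum_{i\notin I}\big(\tfrac12\kappa_ix_i^2+\gamma_ix_i\big)\ :\ x_i=\beta_i\ \ (i\in I)\Big\},\qquad \kappa_i\ge0,\tag{2}$$

where $I\subset\{1,\dots,n\}$. Solving it yields the minimum point, together with $f$ and $\nabla f$ at that point. This is our only access to $f$, so a single evaluation also counts as a subproblem. The functions $\varphi_i$ are known explicitly.

## 2. A comparison lemma

Given $F:\mathbf R^n\to\mathbf R^n$, we consider the problem of finding $x$ such that

$$(x_i,-F_i(x))\in\Gamma_i,\qquad i=1,\dots,n.\tag{3}$$

This is the variational inequality $F(x)^T(y-x)+\sum_i(\varphi_i(y_i)-\varphi_i(x_i))\ge0$ for all $y$. A *reduced system* is a problem of the form (3) in which each $\Gamma_i$ is replaced by a monotone line $L_i$.

**Definition 2.1**

A function $F:\mathbf R^n\to\mathbf R^n$ is called *regular* if:

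(a) $F$ is off-diagonally antitone, i.e. $x\le w$ and $x_i=w_i$ imply $F_i(w)\le F_i(x)$;

(b) if $x\le w$ and $x\ne w$, there is an index $i$ with $x_i<w_i$ and $F_i(x)<F_i(w)$;

(c) every reduced system has a solution.

Condition (b) is the P-function property of [9], restricted to comparable points.

**Lemma 2.1**

Let $F$ be regular, let $x\in\mathbf R^n$, let $P\subset\mathbf R^n$ be finite, and let $w$ be the componentwise maximum of $P\cup\{x\}$. Suppose that for every $i$ with $w_i>x_i$ there is a point $p\in P$ with $p_i=w_i$ and $F_i(p)\le F_i(x)$. Then $p\le x$ for every $p\in P$.

*Proof*

For each such $i$, condition (a) gives $F_i(w)\le F_i(p)\le F_i(x)$. Hence $w=x$ by (b). ❑

**Corollary 2.1.1**

If $F$ is regular, then (3) and each reduced system have at most one solution.

*Proof*

If $p$ and $x$ are solutions and $p_i>x_i$, then $F_i(p)\le F_i(x)$ by the monotonicity of $\Gamma_i$ or $L_i$. Hence $p\le x$, and symmetrically $x\le p$. ❑

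**Proposition 2.2**

Let $f$ be continuously differentiable, submodular, strictly convex and of superlinear growth. Then $F=\nabla f$ is regular, (1) has a solution and is equivalent to (3), and the reduced systems are the optimality conditions of the subproblems (2).

*Proof*

Condition (a) is classical [16]. If $x\le w$ and $x_i=w_i$, submodularity shows that increasing the $i$-th coordinate by $t>0$ raises $f$ at least as much at $x$ as at $w$. It suffices to divide by $t$ and let $t\to0$. Condition (b) follows from $(\nabla f(w)-\nabla f(x))^T(w-x)>0$.

By superlinear growth, the minima in (1) and (2) are attained. The optimality conditions of (1) are (3). Those of (2) form the reduced system whose lines are $t=\beta_i$ for $i\in I$ and $y=\kappa_it+\gamma_i$ for $i\notin I$. This also gives (c). ❑

## 3. Variational inequalities with polygonal graphs

In this section $F$ is regular and (3) has a solution $x^*$. We set $y^*=-F(x^*)$ and $z_i^*=(x_i^*,y_i^*)\in\Gamma_i$.

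Replacing $F(x)$ by $-F(-x)$ and $\Gamma_i$ by $-\Gamma_i$ gives the *reflected problem*. It satisfies the same assumptions, its solution is $-x^*$, and its reduced systems are those of the original problem up to sign.

Our algorithms keep, for every $i$, a set $R_i$ of consecutive edges of $\Gamma_i$ such that

$$z_i^*\ \text{ lies on an edge of } R_i.\tag{4}$$

Let $A=\{i:|R_i|\ge2\}$. For $i\in A$, the *test corner* $e_i=(\beta_i,\gamma_i)$ is the corner that follows the first $\lfloor |R_i|/2\rfloor$ edges of $R_i$. If $e_i\le z_i^*$, these edges can be deleted without violating (4).

For $U\subset A$, let $x(U)$ be the solution of the following reduced system:

- $x_i=\beta_i$ for $i\in U$;
- $-F_i(x)=\gamma_i$ for $i\in A\setminus U$;
- $(x_i,-F_i(x))$ lies on the line containing the only edge of $R_i$, for $i\notin A$.

We call $U$ *admissible* if $x_i(U)<\beta_i$ for every $i\in A\setminus U$, and we set

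$$B(U)=\{i\in U:\ -F_i(x(U))<\gamma_i\}.$$

The set $A$ is always admissible. If $A\neq\emptyset$, the empty set cannot be admissible for both the original and the reflected problem.

Algorithm **Kinks1**

*Step 0:* For every $i$, let $R_i$ consist of all edges of $\Gamma_i$.

*Step 1:* Compute $x(\emptyset)$. If $A=\emptyset$, return this point and stop. If $\emptyset$ is admissible, perform the next two steps on the reflected problem. Otherwise perform them on the original one.

*Step 2:* Set $V=A$. While $B(V)\ne\emptyset$, replace $V$ by $V\setminus B(V)$.

*Step 3:* Choose one index $i\in V$, delete from $R_i$ the edges that precede $e_i$, and go to step 1.

A pass through steps 1–3 is called a *round*. Note that $\emptyset$ is not admissible for the problem on which step 2 is performed. We state the following lemmas for the original problem; they apply equally to the reflected one.

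**Lemma 3.1**

If $U$ is admissible and $B'\subset B(U)$, then $U\setminus B'$ is admissible.

*Proof*

Let $p=x(U)$ and $q=x(U\setminus B')$, and suppose $q_i>p_i$. Then $i\notin U\setminus B'$. If $i\notin A$, the monotonicity of the $i$-th line gives $F_i(q)\le F_i(p)$. If $i\in A$, then $-F_i(q)=\gamma_i\ge-F_i(p)$. Hence $q\le p$ by lemma 2.1.

It follows that $q_i<\beta_i$ for $i\in A\setminus U$, and $q_i\le\beta_i$ for $i\in B'$. If $q_i=\beta_i$ for some $i\in B'$, condition (a) gives the contradiction $\gamma_i=-F_i(q)\le-F_i(p)<\gamma_i$. ❑

To compare different rounds, we identify each index $i\in A$ with its current test corner. Corners belonging to different indices are regarded as distinct.

A *record* is a triple $(V,B,p)$, where $V$ is a nonempty set of test corners that is admissible in some round, $B=B(V)$ and $p=x(V)$. We assume that (4) holds in that round. Given a finite family of records, a set $Z$ of corners is called *closed* if every $e\in Z$ belongs to $V\setminus B$ for some record $(V,B,p)$ of the family with $V\subset Z$.

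**Lemma 3.2**

If $Z$ is closed and $e\in Z$ is a corner of $\Gamma_i$, then $e\le z_i^*$.

*Proof*

Let $P$ be the set of the points $p$ of all records with $V\subset Z$, and let $w$ be the componentwise maximum of $P\cup\{x^*\}$. Suppose $w_j>x_j^*$, and take a record $(V,B,p)$ with $V\subset Z$ and $p_j=w_j$. There are three possibilities in the round of this record.

(i) $j\notin A$. By (4), the points $(p_j,-F_j(p))$ and $z_j^*$ lie on the same monotone line. Hence $-F_j(p)\ge y_j^*$.

(ii) $j\in A$ and its test corner $(\beta,\gamma)$ is not in $V$. Then $\beta>p_j>x_j^*$. Since $\Gamma_j$ is monotone, $-F_j(p)=\gamma\ge y_j^*$.

(iii) The test corner $(\beta,\gamma)$ of $j$ is in $V$. Then $\beta=w_j>x_j^*$, so $\gamma\ge y_j^*$. This corner belongs to the closed set $Z$. Hence some $p'\in P$ satisfies $p_j'=\beta=w_j$ and $-F_j(p')\ge\gamma\ge y_j^*$.

Lemma 2.1 now shows that $p\le x^*$ for all $p\in P$.

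Let $e=(\beta,\gamma)\in Z$ be a corner of $\Gamma_i$, and choose $p\in P$ with $p_i=\beta$ and $-F_i(p)\ge\gamma$. Then $\beta\le x_i^*$. If $\beta<x_i^*$, the monotonicity of $\Gamma_i$ gives $\gamma\le y_i^*$. If $\beta=x_i^*$, condition (a) gives $y_i^*\ge-F_i(p)\ge\gamma$. ❑

**Proposition 3.3**

If $F$ is regular and (3) has a solution, then **Kinks1** finds it by solving at most $n(n+1)\lceil\log_2k\rceil+1$ reduced systems.

*Proof*

By lemma 3.1, the set $V$ remains admissible during step 2, and hence nonempty. Thus step 2 solves at most $n$ systems. It ends with $B(V)=\emptyset$, so $V$ is closed for the single record $(V,\emptyset,x(V))$. By lemma 3.2, step 3 preserves (4).

Each round replaces some $|R_i|\ge2$ by at most $\lceil|R_i|/2\rceil$. Hence there are at most $n\lceil\log_2k\rceil$ rounds. When $A=\emptyset$, the point $x^*$ solves the system defining $x(\emptyset)$ by (4). So $x(\emptyset)=x^*$ by corollary 2.1.1. ❑

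Step 2 is slow when it removes only a few corners at a time. We now use the records of earlier rounds to predict long sequences of such removals.

Say that a linear order of the corners *fits* a record $(V,B,p)$ if the first element of $V$ in this order belongs to $B$. Our predictions will be based on the orders that fit all the records kept so far.

We group the rounds into *epochs* of $n$ consecutive rounds; the last epoch may be shorter. Each round introduces at most one new test corner, so at most $2n$ test corners occur in an epoch. We give them labels from $\{1,\dots,2n\}$ as they appear.

At the start of each epoch we create two lists, each containing all $(2n)!$ linear orders of the labels. One is used for the original problem and the other for the reflected problem. Below, $\Pi$ denotes the list belonging to the problem selected in step 1. Set

$$\lambda=\log_2(2n),\qquad \alpha=\lambda/\sqrt n .$$

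An element of a set $U$ is called *likely in $U$* if it is the first element of $U$ in at least $\alpha|\Pi|$ orders of $\Pi$.

Algorithm **Kinks2**

Proceed as in **Kinks1**, with step 2 replaced by the following steps.

*Step 2a:* Set $U=A$.

*Step 2b:* Starting from $U_0=U$, obtain $U_{j+1}$ by deleting from $U_j$ an element that is likely in $U_j$. Continue until a set $U_h$ is reached that is empty or has no likely element.

*Step 2c:* If $U_h$ is admissible, set $V=U_h$. Otherwise find by bisection an index $j<h$ such that $U_j$ is admissible and $U_{j+1}$ is not, and set $V=U_j$.

*Step 2d:* Let $\Pi'$ consist of the orders of $\Pi$ that fit $(V,B(V),x(V))$. If $\Pi'=\emptyset$, leave $\Pi$ unchanged and go to step 3. Otherwise set $\Pi=\Pi'$ and $U=V\setminus B(V)$, and go to step 2b.

The algorithm may now enter step 3 with $B(V)\ne\emptyset$. The next lemma justifies this.

**Lemma 3.4**

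Consider records $(V_s,B_s,p_s)$, $s=1,\dots,m$, from one epoch. Suppose that some order $\pi$ of the labels fits the first $m-1$ records, and that no order fits all $m$. Then $V_m$ is contained in a closed set.

*Proof*

Start with the set $Z$ of all labels. As long as possible, remove from $Z$ a label that does not belong to $V_s\setminus B_s$ for any $s$ with $V_s\subset Z$. The final set $Z$, which may be empty, is closed.

Form an order by listing the removed labels in the order of their removal, followed by the elements of $Z$ in the order $\pi$.

If $V_s\not\subset Z$, then the first element of $V_s$ in the new order was removed while all of $V_s$ was still present. It therefore belongs to $B_s$. If $V_s\subset Z$ and $s<m$, the new order fits the $s$-th record because $\pi$ does. Hence $V_m\not\subset Z$ would give an order that fits all $m$ records. ❑

**Proposition 3.5**

If $F$ is regular and (3) has a solution, then **Kinks2** finds it by solving at most

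$$22\,n^{3/2}\log_2(2n)\,\lceil\log_2k\rceil+1$$

reduced systems.

*Proof*

By lemma 3.1, $U$ is admissible whenever step 2b is entered. The bisection in step 2c can therefore keep an admissible set at its lower index and an inadmissible set at its upper index. This does not require admissibility to be monotone along the sequence. The set $V$ is admissible, and hence nonempty.

If $\Pi'\ne\emptyset$, then $B(V)\ne\emptyset$ and $U$ decreases. So every round ends.

Each list is always nonempty. It consists exactly of the orders that fit the records by which it has been reduced in the current epoch. Thus lemma 3.4 applies when $\Pi'=\emptyset$, and lemma 3.2 shows that step 3 preserves (4). As in proposition 3.3, the algorithm returns $x^*$ after at most $n\lceil\log_2k\rceil$ rounds, that is, after at most $\lceil\log_2k\rceil$ epochs.

We now count the systems solved in one epoch. Call an execution of steps 2b–2d an *iteration*. It solves one system if $U_h$ is admissible. Otherwise it solves at most $\lceil\log_2n\rceil+2\le3\lambda$ systems, including possibly the one for $U_0$. Hence step 1 and the last iterations of the rounds account for at most $4n\lambda$ systems.

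The other iterations are of three kinds. In counting them we use $\ln (2n)!\le\log_2(2n)!\le2n\lambda$.

(i) *$U_h$ is not admissible.* The element deleted from $V=U_j$ in step 2b is not in $B(V)$, since otherwise $U_{j+1}$ would be admissible by lemma 3.1. This element is likely in $V$, so $|\Pi'|\le(1-\alpha)|\Pi|$. As the lists remain nonempty, this happens at most $2n\lambda/\alpha=2n^{3/2}$ times for each list. These iterations solve at most $12n^{3/2}\lambda$ systems.

(ii) *$U_h$ is admissible and $|B(V)|\le1/(2\alpha)$.* The set $V=U_h$ has no likely element, so $|\Pi'|\le\alpha|B(V)|\,|\Pi|\le|\Pi|/2$. This happens at most $2n\lambda$ times for each list, which gives at most $4n\lambda$ systems.

(iii) *$U_h$ is admissible and $|B(V)|>1/(2\alpha)$.* Then $U$ loses more than $1/(2\alpha)$ elements. This happens at most $2\alpha n$ times in each round, which gives at most $2\alpha n^2=2n^{3/2}\lambda$ systems.

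The total for an epoch is at most $22n^{3/2}\lambda$. One further system is solved at termination. ❑

**Remark 3.1**

Between two systems, **Kinks1** performs only $O(n)$ comparisons and accesses to the sorted lists of corners. By contrast, **Kinks2** handles up to $(2n)!$ orders. This extra work does not involve $F$, and its cost per iteration is independent of $k$.

## 4. Minimizing a convex submodular function with separable kinks

Propositions 2.2, 3.3 and 3.5 give the following result.

**Proposition 4.1**

Let $f$ be continuously differentiable, submodular, strictly convex and of superlinear growth, and let each $\Gamma_i$ have at most $k$ edges. Then **Kinks2** solves (1) exactly with at most $22\,n^{3/2}\log_2(2n)\lceil\log_2k\rceil+1$ subproblems, and **Kinks1** with at most $n(n+1)\lceil\log_2k\rceil+1$.

If the $\varphi_i$ are piecewise linear, all the lines used are vertical or horizontal. Each subproblem then minimizes $f$ plus a linear function, with some variables fixed. For a rectangle the linear function is zero, and we recover subproblems of the kind used in [15].

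We now show that a factor $n\log k$ cannot be avoided. We first build functions of one variable whose relevant part is hard to locate. We then couple $n$ of them so that they must be examined one after another.

Fix $r\ge1$ and a smooth function $b$ with support in $[-1,1]$ such that $b(t)=t$ for $|t|\le1/2$. Choose $0<\eta\le1/10$ with $8\eta\max|b''|\le1/2$, and put $s_l=\eta^l$. We call the pairs

$$(-4,-4),\qquad(2,-2),\qquad(4,4)$$

*letters*. To every word $a$ of length $l\le r$ we assign numbers $c_a,d_a$, the interval $J_a=(c_a-s_l,c_a+s_l)$ and a function $\psi_a$. For the empty word, $c_a=d_a=0$ and $\psi_a(t)=t^2/2$. If $a'$ has length $l$ and is obtained by appending the letter $(\xi,\zeta)$ to $a$, then

$$c_{a'}=c_a+\xi s_l,\qquad d_{a'}=d_a+\zeta s_l,$$

$$\psi_{a'}(t)=\psi_a(t)-(\xi+\zeta)\,s_ls_{l-1}\,b\Big(\frac{t-c_a}{s_{l-1}}\Big).$$

**Lemma 4.2**

(i) For every word $a$ we have $|\psi_a''-1|\le1/2$ on $\mathbf R$, and $\psi_a'(t)=t-c_a-d_a$ on $J_a$. If $a'$ extends $a$, then $J_{a'}\subset J_a$, and $\psi_{a'}$ and $\psi_a$ agree, together with their derivatives, outside $J_a$.

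(ii) Given a word $a$ of length less than $r$ and a line $L$, there is a one-letter extension $a'$ such that $L$ does not meet $\{(t,-\psi_{a'}'(t)):t\in J_{a'}\}$.

(iii) The numbers $c_a$ for the words of length $r$ are distinct. There is a convex function $\varphi$ with $3^r$ linear pieces such that $\varphi'(c_a)=d_a$ for all these words.

*Proof*

(i) We argue by induction on the length. Let $a'$ be a one-letter extension of $a$, of length $l$. The added term vanishes outside $J_a$. Its second derivative is at most $1/2$ in absolute value, and $\psi_a''=1$ on $J_a$. On $J_{a'}$ we have $|t-c_a|<5s_l\le s_{l-1}/2$. Hence $J_{a'}\subset J_a$, and the added term has derivative $-(\xi+\zeta)s_l$ on $J_{a'}$.

(ii) Move the origin to $(c_a,d_a)$ and divide by $s_l$. The three sets become the segments $\{(\xi+\tau,\zeta-\tau):|\tau|<1\}$. On them, the sum of the coordinates equals $-8$, $0$ and $8$ respectively. The difference of the coordinates lies in $(-2,2)$, $(2,6)$ and $(-2,2)$ respectively. If a line met all three segments, the sums would force the second point to be the midpoint of the other two. The differences exclude this.

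(iii) Suppose two words first differ in position $l$. The word with the larger letter has both $c$ and $d$ larger, by at least $2s_l-8\sum_{j>l}s_j>0$. So we may take $\varphi'$ to be a nondecreasing step function through the $3^r$ points $(c_a,d_a)$. ❑

By (i), the function $\psi_a'(t)-t$ vanishes outside $(-1,1)$ and is at most $1/2$ in absolute value. Choose a smooth function $\rho\ge0$ of compact support, with $\rho=1$ on $[-1,1]$ and $|\rho'|\le1/2$. Set

$$\psi_\pm(t)=t^2/2\mp\int_0^t\rho .$$

A *configuration* consists, for each $i=1,\dots,n$, of a word $a^i$ of length $r$ and two closed intervals

$$I_i^-\subset[c_{a^i}-s_r,\ c_{a^i}-s_r/2],\qquad I_i^+\subset[c_{a^i}+s_r/2,\ c_{a^i}+s_r],$$

each of length at least $2^{-nr-1}s_r$.

Let $\theta_i^+$ be smooth and nondecreasing, equal to $0$ to the left of $I_i^+$ and to $1$ to its right. Let $\theta_i^-$ be smooth and nonincreasing, equal to $1$ to the left of $I_i^-$ and to $0$ to its right. We obtain all these functions by affine changes of variable from one fixed function. Their first two derivatives are then bounded uniformly over all configurations.

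Given $\varepsilon_1,\dots,\varepsilon_{n-1}>0$, define functions $f_i$ and $h_i^\pm$ of $(x_i,\dots,x_n)$ as follows. Put $f_n=\psi_{a^n}(x_n)$ and $h_n^\pm=\psi_\pm(x_n)$. For $i<n$, put

$$h_i^\pm=\psi_\pm(x_i)+\varepsilon_ih_{i+1}^\pm,\qquad f_i=\psi_{a^i}(x_i)+\varepsilon_iG_i,$$

$$G_i=f_{i+1}+\theta_i^+(x_i)\,(h_{i+1}^+-f_{i+1})+\theta_i^-(x_i)\,(h_{i+1}^--f_{i+1}).$$

**Lemma 4.3**

The numbers $\varepsilon_i$ can be chosen, depending only on $n$ and $r$, so that $f_1$ is smooth, strongly convex and submodular for every configuration.

*Proof*

We prove the following statements by backward induction on $i$, with constants independent of the configuration.

(A) The Hessians of $f_i$ and $h_i^\pm$ have nonpositive off-diagonal entries, and their eigenvalues are at least some $\mu_i>0$.

(B) The functions $h_i^\pm-f_i$ and their gradients are bounded.

(C) $\nabla h_i^+\le\nabla f_i\le\nabla h_i^-$.

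For $i=n$ they follow from lemma 4.2 and the choice of $\rho$. Assume that they hold for $i+1$. Then (B) for $i$, and (A) for $h_i^\pm$, are immediate.

For fixed $x_i$, the function $G_i$ is a convex combination of $f_{i+1}$, $h_{i+1}^+$ and $h_{i+1}^-$. This gives (C) in the coordinates $j>i$. It also shows that the Hessian of $G_i$ in these coordinates has nonpositive off-diagonal entries and eigenvalues at least $\mu_{i+1}$. Moreover, for $j>i$,

$$\partial_i\partial_jG_i=(\theta_i^+)'\,\partial_j(h_{i+1}^+-f_{i+1})+(\theta_i^-)'\,\partial_j(h_{i+1}^--f_{i+1})\le0 .$$

By (B), the derivatives $\partial_iG_i$, $\partial_i^2G_i$ and $\partial_i\partial_jG_i$ are uniformly bounded. Hence the Hessian of $f_i$ has first diagonal entry at least $1/2-O(\varepsilon_i)$. The Schur complement of this entry has eigenvalues at least $\varepsilon_i\mu_{i+1}-O(\varepsilon_i^2)$. This gives (A) for small $\varepsilon_i$.

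Finally, $\partial_iG_i$ vanishes for $|x_i|\ge1$. If $\varepsilon_i$ is so small that $\varepsilon_i|\partial_iG_i|\le1/2$, then $|\partial_if_i-x_i|\le\rho(x_i)$. This is (C) in the coordinate $i$.

A smooth function whose Hessian has nonpositive off-diagonal entries is submodular [16], so (A) for $i=1$ proves the lemma. ❑

**Proposition 4.4**

For all $n,r\ge1$ there are convex functions $\varphi_1,\dots,\varphi_n$, each with $3^r$ linear pieces, with the following property. Every deterministic algorithm that solves (1) exactly for all smooth, strongly convex, submodular $f$, and accesses $f$ only through subproblems (2), needs at least $nr$ subproblems for some such $f$.

Consequently, if $k$ edges are allowed, at least $n\lfloor\log_3((k+1)/2)\rfloor$ subproblems are needed in the worst case.

*Proof*

Let $\omega_1=1$, $\omega_{i+1}=\varepsilon_i\omega_i$ and $\varphi_i=\omega_i\varphi$. The graph of $\partial\varphi_i$ has $2\cdot3^r-1$ edges. We use the functions $f=f_1$ of lemma 4.3.

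Near $x^*=(c_{a^1},\dots,c_{a^n})$ we have $f=\sum_i\omega_i\psi_{a^i}(x_i)$. Hence $-\partial_if(x^*)=\omega_id_{a^i}=\varphi_i'(x_i^*)$, and $x^*$ is the solution of (1).

Say that $t$ is *central* for $j$ if $\max I_j^-\le t\le\min I_j^+$. Suppose that $x_j$ is central for $j$ whenever $j<m$, and that $x_m\ge\max I_m^+$ or $x_m\le\min I_m^-$. Then the value and the gradient of $f$ at $x$ coincide with those of

$$\sum_{j\le m}\omega_j\psi_{a^j}(x_j)+\sum_{j>m}\omega_j\psi_\pm(x_j),\tag{5}$$

with the sign $+$ in the first case and $-$ in the second.

We answer the subproblems while constructing the configuration. Subproblem number $(i-1)r+l$, where $1\le l\le r$, determines the $l$-th letter of $a^i$. When a word is completed, its two intervals are given their largest allowed extent.

Consider this subproblem. Let $L_1,\dots,L_n$ be the lines of its reduced system, with the second coordinate of the $j$-th line divided by $\omega_j$. Note that a monotone line meets the graph of $-\chi'$ exactly once whenever $\chi''\ge1/2$. We proceed as follows.

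1. Choose the $l$-th letter of $a^i$ by applying lemma 4.2(ii) to $L_i$. Let $a'$ be the resulting initial part of $a^i$.
2. Let $t_i$ be the abscissa at which $L_i$ meets the graph of $-\psi_{a'}'$. Then $t_i\notin J_{a'}$.
3. For $j<i$, let $t_j$ be the abscissa at which $L_j$ meets the graph of $-\psi_{a^j}'$. Replace each of $I_j^\pm$ by a closed half that does not contain $t_j$ in its interior.
4. Let $m$ be the first $j<i$ such that $t_j$ is not central for $j$, or $m=i$ if there is none. Choose the sign $+$ if $m<i$ and $t_m\ge\max I_m^+$, or if $m=i$ and $t_i\ge\sup J_{a'}$. Otherwise choose the sign $-$.
5. Put $x_j=t_j$ for $j\le m$. For $j>m$, let $x_j$ be the abscissa at which $L_j$ meets the graph of $-\psi_\pm'$. Return $x$, with the value and the gradient of (5).

By lemma 4.2(i), this answer does not depend on the letters still to be chosen. The intervals $I_j^\pm$ with $j<i$ can only shrink, and the intervals $I_i^\pm$ will lie in the closure of $J_{a'}$. Hence (5) is valid at $x$ for every completion of the configuration. For every completion, therefore, $x$ satisfies the optimality conditions of the subproblem and the answer is correct.

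Suppose that the algorithm stops after fewer than $nr$ subproblems. Each interval has been halved fewer than $nr$ times, so it still has the required length. The last letter of $a^n$ has not yet been chosen. Two completions that differ in this letter give the same answers, but have different solutions by lemma 4.2(iii). The algorithm fails on one of them. ❑

## 5. Final remarks

Under the assumptions of proposition 4.1, and for $k\ge5$, the deterministic worst-case number of subproblems needed for (1) lies between $\Omega(n\log k)$ and $O(n^{3/2}\log(2n)\log k)$. In particular it is $o(n^2)$ whenever $k$ is polynomial in $n$. We have not closed the remaining gap of $\sqrt n\log n$, and we make no claim of optimality for special choices of the $\varphi_i$.

The upper bounds use neither the values of $f$ nor the fact that $F$ is a gradient. The lower bound holds even for gradients, and even when function values are available. The subquadratic bound is of interest only for nonlinear $F$, since an affine $F$ is determined by $n+1$ evaluations.

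The only expensive operation in **Kinks2** is the search for a likely element. The proof of lemma 3.4 shows that the existence of a fitting order can be tested in polynomial time, but we do not know how to count such orders efficiently, even approximately. It would be useful to find a prediction rule that runs in polynomial time and still solves (1) with a subquadratic number of subproblems.

---

[1] O. Bokanowski, S. Maroso and H. Zidani, "*Some convergence results for Howard's algorithm*", SIAM Journal on Numerical Analysis 47 (2009) 3001-3026.

[2] V. Casulli and P. Zanolli, "*Iterative solutions of mildly nonlinear systems*", Journal of Computational and Applied Mathematics 236 (2012) 3937-3947.

[3] R. Chandrasekaran, "*A special case of the complementary pivot problem*", Opsearch 7 (1970) 263-268.

[4] J. Foniok, K. Fukuda, B. Gärtner and H.-J. Lüthi, "*Pivoting in linear complementarity: two polynomial-time cases*", Discrete and Computational Geometry 42 (2009) 187-205.

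[5] M.L. Fredman, "*How good is the information theory bound in sorting?*", Theoretical Computer Science 1 (1976) 355-361.

[6] N.-T. Le, "*A forward algorithm for a class of Markov zero-sum stopping games*", arXiv:2602.01944 (2026).

[7] N. Littlestone, "*Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm*", Machine Learning 2 (1988) 285-318.

[8] N. Megiddo, "*Linear programming in linear time when the dimension is fixed*", Journal of the ACM 31 (1984) 114-127.

[9] J.J. Moré and W.C. Rheinboldt, "*On P- and S-functions and related classes of n-dimensional nonlinear mappings*", Linear Algebra and its Applications 6 (1973) 45-68.

[10] A.S. Nemirovsky and D.B. Yudin, "*Problem Complexity and Method Efficiency in Optimization*" (Wiley, Chichester, 1983).

[11] J.-S. Pang, "*On a class of least-element complementarity problems*", Mathematical Programming 16 (1979) 111-126.

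[12] J.-S. Pang and S. Han, "*Some strongly polynomially solvable convex quadratic programs with bounded variables*", SIAM Journal on Optimization 33 (2023) 899-920.

[13] R.L. Rivest, "*Learning decision lists*", Machine Learning 2 (1987) 229-246.

[14] A. Tamir, "*Minimality and complementarity properties associated with Z-functions and M-functions*", Mathematical Programming 7 (1974) 17-31.

[15] F. Tardella, "*On submodularity in continuous optimization*", Nota interna B4-57, Istituto di Elaborazione della Informazione, CNR, Pisa (1990).

[16] D.M. Topkis, "*Minimizing a submodular function on a lattice*", Operations Research 26 (1978) 305-321.
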